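# Recovering All Global Solutions of Total Variation Multilabeling Problems with Nearly Lipschitz Data by Local Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider total variation regularized labeling with $n$ linearly ordered labels and a possibly non-convex data term, on a bounded Lipschitz domain in $\mathbb R^m$, $m\ge2$. Bae, Yuan, Tai and Boykov showed that thresholding a solution of the convex relaxation gives a global minimizer, and that further minimizers may arise from different thresholds on different layers. We prove a converse, in which the thresholds may also vary between the patches of a fixed, sufficiently fine cover of the domain. Suppose that the differences of consecutive label costs have a concave modulus of continuity $\omega$ with $\int_0^1 ds/\sqrt{s\omega(s)}=\infty$, as Lipschitz costs do. Then one generic relaxed solution produces *every* global minimizer, and a pointwise condition decides which of the thresholded labelings are optimal. On the unit cube, $C_m(n-1)(1+L/\alpha)^m$ thresholds suffice, where $L$ bounds the cost differences and $\alpha$ is the regularization weight. For large $L/\alpha$ this order is attained by smooth data. The condition on $\omega$ is optimal: if the integral converges, there are data with modulus $C\omega$ for which not even countably many thresholds suffice.

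**Key words.** image labeling, continuous max-flow / min-cut, thresholding, strong maximum principle

## 1. Introduction

In segmentation, denoising and stereo reconstruction, each point of an image domain $\Omega$ is to be given one of finitely many labels. For linearly ordered labels a standard model is

$$\min_{u:\Omega\to\{1,\dots,n\}}\ \int_\Omega\rho(u(x),x)\,dx+\alpha|Du|(\Omega),\tag{1.1}$$

where $\alpha>0$ and the cost $\rho$ is bounded but need not be convex in the label. Minimizers need not be unique, and the set of all minimizers records the ambiguity that the model leaves in the data. This work describes that set.

**1.1. Thresholding of Convex Relaxations.** Ishikawa [11] solved the discrete version of (1.1) by a cut in a layered graph. Continuous max-flow and min-cut problems go back to Strang [22]. For two labels, Chan, Esedoḡlu and Nikolova [7] obtained global minimizers by thresholding a relaxed solution, and Yuan, Bae and Tai [24] gave a max-flow treatment. Pock et al. [18, 17] extended thresholding to ordered labels by lifting. For the Potts model, Lellmann, Lenzen and Schnörr [13] proved an approximate version.

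Our starting point is the thresholding theorem of Bae, Yuan, Tai and Boykov [4, Prop. 3.2]. It permits a separate threshold on each of the $n-1$ layers, so that more minimizers can be extracted from one relaxed solution. Like the earlier exact results, it is a sufficient condition. It does not say which minimizers are reached.

**1.2. The Set of All Solutions.** Picard and Queyranne [16] described all minimum cuts of a finite graph by a partial order, whose width can be comparable to the number of vertices. In the continuum, the closest results known to us concern a single layer without a data term. They are Górny's comparison of the solutions of a least gradient problem [10], and the laminations formed by calibrated hypersurfaces [2, 3]. Behind these results is the strong maximum principle for minimal hypersurfaces; see also [21].

For two labels and Lipschitz data, Hopf's maximum principle still applies at regular interface points. For $n\ge3$ and non-convex data it does not apply directly. The layers act as obstacles to each other, as in the multiple membrane problem [19], and an individual interface need not satisfy its own Euler–Lagrange equation.

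**1.3. Motivations and Contributions.** We ask whether one relaxed solution can produce all minimizers, and how many thresholds this takes. We allow one threshold for each layer and each patch of an open cover of $\Omega$. The contributions are the following.

- For all bounded data we compute the excess energy of any labeling obtained in this way. For a generic relaxed solution, the condition of [4], in the form (2.2) below, is necessary and sufficient for such a labeling to be optimal (Propositions 3.2 and 3.3).
- Under the continuity condition (3.5), and for small enough patches, a generic relaxed solution produces every global minimizer (Theorem 3.4). This holds for all $m,n\ge2$. The patch size depends neither on $n$ nor on the modulus of continuity.
- On the unit cube, the number of thresholds has optimal order for large $L/\alpha$, and (3.5) is the exact condition on the modulus (Theorem 3.5).

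The main new tool is a strong maximum principle for the coupled layers (Proposition 4.1). Its integral condition is the one found by Vázquez [23] for a single equation.

## 2. Related Works

Throughout, $\Omega\subset\mathbb R^m$ is a bounded connected Lipschitz domain and $m,n\ge2$. Sets are identified up to null sets unless a representative is specified.

**2.1. The Layered Model.** Put $\rho_k=\rho(k,\cdot)\in L^\infty(\Omega)$ and $f_i=\rho_{i+1}-\rho_i$, and fix $L>0$ with $|f_i|\le L$ for all $i$. The relaxation in [4] minimizes

$$\begin{aligned}E(\lambda)&=\sum_{k=1}^n\int_\Omega(\lambda_{k-1}-\lambda_k)\rho_k+\alpha\sum_{i=1}^{n-1}|D\lambda_i|(\Omega)\\&=\int_\Omega\rho_1+\sum_{i=1}^{n-1}\Big(\int_\Omega f_i\lambda_i+\alpha|D\lambda_i|(\Omega)\Big)\end{aligned}\tag{2.1}$$

over the *ordered* $\lambda\in BV(\Omega)^{n-1}$, meaning $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_n=0$. Let $E^*$ be the minimum and $\mathcal R$ the set of minimizers. By $BV$ compactness and lower semicontinuity, $\mathcal R$ is nonempty, convex and compact in $L^1$.

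A *labeling* is a family $S$ of sets $\Omega=S_0\supset S_1\supset\dots\supset S_n=\emptyset$ of finite perimeter in $\Omega$. It gives label $k$ to $S_{k-1}\setminus S_k$. We identify $S$ with $(1_{S_i})_i$, so that $E(S)$ is the energy (1.1). The set of global minimizers among labelings is $\mathcal M$.

Proposition 3.2 of [4] starts from an optimal primal-dual pair with labeling functions $\lambda^*$ and takes $S_i=\{\lambda_i^*\ge t_i\}$, where $0<t_1\le\dots\le t_{n-1}\le1$. It asserts optimality if the thresholds are equal, or if its condition (3.25) holds. As printed, (3.25) compares the thresholded functions and is always satisfied. We read it as

$$\lambda^*_{k-1}>\lambda^*_k\quad\text{a.e. on }S_{k-1}\setminus S_k,\qquad k=1,\dots,n,\tag{2.2}$$

which is what the proof there uses. Some such condition is needed. For the constant costs $(0,1,0)$, the relaxed solution $(\frac12,\frac12)$ and the thresholds $(\frac14,\frac34)$ give the worst label everywhere.

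**2.2. Almost Minimal Boundaries.** Write $P(F;W)=|D1_F|(W)$. A set $F$ is a *$\Lambda$-minimizer* in an open set $O$ if

$$P(F;W)\le P(G;W)+\Lambda|F\triangle G|$$

whenever $W$ is open and $F\triangle G\Subset W\Subset O$. We represent $F$ by its points of density one and take boundaries relative to $O$. We use the following results; for (F1)–(F3) see [14, Chs. 21, 26, 28].

**(F1)** $F$ is open, $\partial F=\operatorname{supp}|D1_F|$, and $P(F;B_r)\le C_m(1+\Lambda r)r^{m-1}$ for balls $B_r\Subset O$.

**(F2)** $\partial F=\operatorname{reg}F\cup\operatorname{sing}F$. The regular part is a relatively open, dense $C^{1,\gamma}$ hypersurface, and $\mathcal H^{m-2}(\operatorname{sing}F)=0$. A point is regular if one of its tangent cones is a half-space. The weak mean curvature of $\operatorname{reg}F$ is bounded by $\Lambda$, so its local graph functions belong to $W^{2,p}$ for all $p<\infty$ by elliptic regularity [8].

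**(F3)** If $F_k$ are $\Lambda_k$-minimizers in balls exhausting $\mathbb R^m$ and $\Lambda_k\to0$, a subsequence converges in $L^1_{\rm loc}$ to a $0$-minimizer $F$ in $\mathbb R^m$. Along it, $|D1_{F_k}|\rightharpoonup|D1_F|$.

**(F4)** Let $F\subset G$ be $\Lambda$-minimizers. A point of $\partial F\cap\partial G$ that is regular for one is regular for both, with the same outer normal. This follows from (F2), since a nontrivial minimizing cone contained in a half-space is that half-space [9, Thm. 15.5].

**(F5)** The oriented boundary of a $0$-minimizer in $\mathbb R^m$ is indecomposable [5, Thm. 1]. That is, it is not a sum of two nonzero locally integral cycles $T,T'$ with $\|T+T'\|=\|T\|+\|T'\|$.

## 3. Continuous Max-Flow and Local Thresholding

In Sections 3.1 and 3.2 the data are only assumed to be bounded.

**3.1. Maximal Flows.** A *flow* consists of $p_1,\dots,p_n\in L^\infty(\Omega)$ and vector fields $q_1,\dots,q_{n-1}$ with zero normal trace such that

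$$|q_i|\le\alpha,\qquad p_k\le\rho_k,\qquad\operatorname{div}q_i=p_i-p_{i+1}.$$

Unlike [4], we do not require $q_i$ to be smooth. For bounded $v\in BV(\Omega)$, Anzellotti's pairing $(q_i,Dv)=\operatorname{div}(vq_i)-v\operatorname{div}q_i$ is a measure. It satisfies $|(q_i,Dv)|\le\alpha|Dv|$ and $(q_i,Dv)(\Omega)=-\int v\operatorname{div}q_i$ [1]. Hence

$$\mu_i[v]=\alpha|Dv|+(q_i,Dv)$$

is a nonnegative measure of mass $\alpha|Dv|(\Omega)-\int v\operatorname{div}q_i$. Its restriction to an open set depends only on the values of $v$ there. Summation by parts in (2.1) gives

$$E(\lambda)-\int_\Omega p_1=\sum_{k=1}^n\int_\Omega(\rho_k-p_k)(\lambda_{k-1}-\lambda_k)+\sum_{i=1}^{n-1}\mu_i[\lambda_i](\Omega).\tag{3.1}$$

We also use the standard inequality of measures

$$|D\min(v,z)|+|D\max(v,z)|\le|Dv|+|Dz|.\tag{3.2}$$

By a *level set* of $\lambda_i$ we mean $\{\lambda_i\ge t\}$ with $0<t\le1$, or $\{\lambda_i>t\}$ with $0\le t<1$. The next proposition is the duality of [4]. We include a proof because we need attainment and a bound independent of $n$.

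**Proposition 3.1.** *There is a flow with $\int p_1=E^*$ and $|\operatorname{div}q_i|\le L$. For every $\lambda\in\mathcal R$ it satisfies*

*(a) $p_k=\rho_k$ a.e. on $\{\lambda_{k-1}>\lambda_k\}$;*

*(b) every level set $F$ of $\lambda_i$ has finite perimeter and $\mu_i[1_F]=0$.*

*Proof.* On $L^1(\Omega)$ define the continuous seminorm

$$\|v\|_*=\inf_{z\in BV}\big\{\alpha|Dz|(\Omega)+L\|v-z\|_{L^1}\big\}.$$

Let $\tilde E$ be (2.1) with $\|\lambda_i\|_*$ in place of $\alpha|D\lambda_i|(\Omega)$. Then $\tilde E\le E$.

Take an ordered $\lambda\in L^1(\Omega)^{n-1}$ and any $z\in BV(\Omega)^{n-1}$. Truncate $z$ to $[0,1]$ and sort it by finitely many replacements of $(z_i,z_{i+1})$ by their maximum and minimum. No step increases $\sum|Dz_i|(\Omega)$ or $\sum\|z_i-\lambda_i\|_{L^1}$. The result $\bar z$ is ordered, so

$$E^*\le E(\bar z)\le\int\rho_1+\sum_i\Big(\int f_i\lambda_i+L\|z_i-\lambda_i\|_{L^1}+\alpha|Dz_i|(\Omega)\Big).$$

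Thus $\tilde E\ge E^*$ on ordered $L^1$ functions, with equality at any fixed $\lambda^\circ\in\mathcal R$.

By the subdifferential sum rule there are subgradients $g_i$ of $\|\cdot\|_*$ at $\lambda_i^\circ$ such that $\lambda^\circ$ minimizes $\int\rho_1+\sum\int(f_i+g_i)\lambda_i$ over ordered $\lambda$. The minimum is $E^*$, because $\int g_i\lambda^\circ_i=\|\lambda^\circ_i\|_*$. Minimizing pointwise gives $\int p_1=E^*$ for

$$p_1=\min_k\Big(\rho_k+\sum_{i<k}g_i\Big).$$

Set $p_k=p_1-\sum_{i<k}g_i$, so that $p_k\le\rho_k$. From $\int g_iv\le\|v\|_*$ we get $|g_i|\le L$, and $|\int g_iv|\le\alpha\|\nabla v\|_{L^1}$ on $W^{1,1}(\Omega)$. The Hahn–Banach theorem gives $|q_i|\le\alpha$ with $\int q_i\cdot\nabla v=-\int g_iv$ on $W^{1,1}(\Omega)$. This completes the flow.

For $\lambda\in\mathcal R$ all terms on the right of (3.1) vanish, which proves (a). By the coarea formula, $\alpha P(F;\Omega)=\int_F\operatorname{div}q_i$ at almost every level. Every level set is a monotone limit of such sets, and lower semicontinuity of the perimeter gives (b). ∎

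**3.2. Local Thresholds and Central Solutions.** Let $\mathcal U$ be an open cover of $\Omega$. A labeling $S$ is a *local thresholding of $\lambda^*$ on $\mathcal U$* if, for every $U\in\mathcal U$ and $1\le i\le n-1$, the set $S_i$ agrees on $U$ with a level set of $\lambda^*_i$. Thus one chooses a threshold for each pair $(U,i)$, in such a way that the resulting sets agree on overlaps and are nested in $i$. The scheme of [4] has $\mathcal U=\{\Omega\}$.

**Proposition 3.2.** *Let $(p,q)$ be the flow of Proposition 3.1. If $S$ is a local thresholding of some $\lambda^*\in\mathcal R$ on any open cover, then*

$$E(S)-E^*=\sum_{k=1}^n\int_{S_{k-1}\setminus S_k}(\rho_k-p_k).\tag{3.3}$$

*In particular, (2.2) implies $E(S)=E^*$ and $S\in\mathcal M$.*

*Proof.* By locality and Proposition 3.1(b), $\mu_i[1_{S_i}]$ vanishes on each member of the cover, hence on $\Omega$. Now (3.1) gives (3.3). Under (2.2), Proposition 3.1(a) makes the right side zero. ∎

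A common threshold always satisfies (2.2). So $\mathcal M$ consists of the binary elements of $\mathcal R$, and each $\lambda\in\mathcal R$ is the average over $t\in(0,1)$ of the minimizers $(\{\lambda_i\ge t\})_i$. By (3.2), $\mathcal M$ is closed under layerwise union and intersection.

For $S\in\mathcal M$ we have $\alpha P(S_i;\Omega)=\int_{S_i}\operatorname{div}q_i$, while $\alpha P(G;\Omega)\ge\int_G\operatorname{div}q_i$ for every $G$. Therefore

$$\text{every layer of every }S\in\mathcal M\text{ is an }(L/\alpha)\text{-minimizer in }\Omega.\tag{3.4}$$

A binary relaxed solution produces only itself, so a converse needs an assumption on $\lambda^*$. Call $\lambda^*\in\mathcal R$ *central* if every continuous affine functional on $L^1(\Omega)^{n-1}$ that attains its minimum over $\mathcal R$ at $\lambda^*$ is constant on $\mathcal R$. These points form the quasi-relative interior of Borwein and Lewis [6]. In finite dimensions this is the relative interior.

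**Proposition 3.3.** *The central solutions form a dense $G_\delta$ subset of $\mathcal R$. If $\lambda^*$ is central, every $S\in\mathcal M$ satisfies (2.2).*

*Proof.* Let $(\lambda^j)_{j\ge1}$ be dense in $\mathcal R$ and put $\lambda^\circ=\sum2^{-j}\lambda^j$. A functional minimized at $\lambda^\circ$ is minimized at each $\lambda^j$, so $\lambda^\circ$ is central. So is $(1-s)\lambda+s\lambda^\circ$ for $\lambda\in\mathcal R$ and $0<s\le1$. This proves density.

Let $\mathcal R_j$ be the set of points that minimize some linear functional of norm at most one and of oscillation at least $1/j$ on $\mathcal R$. Bounded weak* convergent sequences of functionals converge uniformly on the compact set $\mathcal R$, so $\mathcal R_j$ is closed. The central solutions are the complement of $\bigcup_j\mathcal R_j$.

Finally, let $A=(S_{k-1}\setminus S_k)\cap\{\lambda^*_{k-1}=\lambda^*_k\}$. The functional $\int_A(\lambda_{k-1}-\lambda_k)$ is nonnegative on $\mathcal R$ and vanishes at $\lambda^*$. Its value $|A|$ at $S$ is therefore zero. ∎

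**3.3. All Global Optimums.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Our assumption on the data is that, for some modulus and all $i$,

$$|f_i(x)-f_i(y)|\le\omega(|x-y|)\quad(x,y\in\Omega),\qquad\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}=\infty.\tag{3.5}$$

It covers Lipschitz data, and also $\omega(s)=s\log^2(1/s)$ near zero.

Let $\theta=\theta(m)\in(0,1)$ be the constant of Proposition 4.2 below. A *patch* is an open subset of a ball $B_{\theta r}(x)$ with $r\le\alpha/L$ and $B_r(x)\subset\Omega$. If $\Omega$ is a rectangular box, every open subset of $\Omega$ of diameter less than $\theta\alpha/L$ also counts as a patch.

**Theorem 3.4.** *Assume (3.5). Let $\lambda^*$ be any central solution and $\mathcal U$ any cover of $\Omega$ by patches. A labeling is a global minimizer of (1.1) if and only if it is a local thresholding of $\lambda^*$ on $\mathcal U$ that satisfies (2.2).*

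*For $\Omega=(0,1)^m$, all global minimizers are thus obtained from $\lambda^*$ with*

$$K\le C_m(n-1)(1+L/\alpha)^m$$

*thresholds, and $\mathcal M$ with the $L^1$ distance is isometric to a subset of $(\mathbb R^K,\|\cdot\|_1)$.*

The lower bounds apply to a wider class of schemes. Regard a labeling as the subset $\{(x,i):x\in S_i\}$ of $\widehat\Omega=\Omega\times\{1,\dots,n-1\}$. Call a measurable set $A\subset\widehat\Omega$ a *chain* if the traces on $A$ of the elements of $\mathcal M$ are totally ordered by inclusion. Suppose a scheme divides $\widehat\Omega$ into measurable pieces and thresholds a fixed function once on each piece. If it produces all minimizers, every piece is a chain, whatever the function and the shapes of the pieces.

**Theorem 3.5.** *Let $\Omega=(0,1)^m$, $n\ge2$ and $\alpha>0$.*

*(a) If $L/\alpha\ge C_m$, there are smooth data with $|f_i|\le L$ for which every cover of $\widehat\Omega$ by chains has at least $c_m(n-1)(L/\alpha)^m$ members, where $c_m>0$.*

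*(b) Let $\omega$ be a modulus with $\int_0^1ds/\sqrt{s\omega(s)}<\infty$. There are data with modulus $C\omega$, for some constant $C$, for which $\widehat\Omega$ has no countable cover by chains.*

Part (b) applies to every Hölder exponent below one. In particular, Theorem 3.4 cannot be extended to all bounded data.

## 4. Local Ordering of Optimal Cuts

In this section we assume (3.5). By (3.4), the results of Section 2.2 apply to all layers of all minimizers.

**4.1. A Strong Maximum Principle for Coupled Layers.** Where several layers touch, only certain sums of their curvatures are controlled. The observation behind the next proof is that the *smallest positive* gap between two minimizers nevertheless satisfies a differential inequality of its own.

**Proposition 4.1.** *Let $S,S'\in\mathcal M$ with $S_j\subset S'_j$ for all $j$. If $x\in\Omega\cap\partial S_i\cap\partial S_i'$ is regular for one of these two sets, then $S_i=S'_i$ near $x$.*

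*Proof. Step 1: local graphs.* Let $J=\{j:x\in\partial S_j\cap\partial S'_j\}$. Since the layers are nested, $J$ is an interval $\{j_-,\dots,j_+\}$. By (F4), all $S_j,S_j'$ with $j\in J$ are regular at $x$, with one common normal.

The point $x$ is not in the closure of $S_{j_++1}$. Otherwise the inclusions $S_{j_++1}\subset S'_{j_++1}\subset S'_{j_+}$ would put $j_++1$ in $J$. Likewise $x$ lies in the open set $S'_{j_--1}$, since otherwise $S_{j_-}\subset S_{j_--1}\subset S'_{j_--1}$ would put $j_--1$ in $J$.

Put $d=m-1$ and choose orthonormal coordinates $(\xi,\eta)\in\mathbb R^d\times\mathbb R$ centered at $x$, with the common normal as vertical direction. There is a small cylinder over a ball $B\ni0$ that misses $S_{j_++1}$, lies in $S'_{j_--1}$, and in which

$$S_j=\{\eta<h_j(\xi)\},\qquad S'_j=\{\eta<h'_j(\xi)\},\qquad j\in J.$$

The graph functions belong to $W^{2,p}(B)$ with $p>d$, have gradients bounded by one, and are nonincreasing in $j$. The *gaps* $w_j=h'_j-h_j$ are nonnegative and vanish at $0$.

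*Step 2: admissible variations.* Call $I\subset J$ *free at $\xi$* if

- $l\in I$, $l<j_+$ and $h_{l+1}(\xi)=h_l(\xi)$ imply $l+1\in I$;
- $l\in I$, $l>j_-$ and $h'_{l-1}(\xi)=h'_l(\xi)$ imply $l-1\in I$.

The set $O_I$ of points where $I$ is free is open. Take $0\le\varphi\in C_c^\infty(O_I)$ and small $s>0$. Replacing $h_l$ by $h_l-s\varphi$ for $l\in I$ keeps $S$ nested. Replacing $h'_l$ by $h'_l+s\varphi$ for $l\in I$ keeps $S'$ nested.

Write $Mh=\operatorname{div}(Dh/\sqrt{1+|Dh|^2})$. The two first variations give, a.e. in $O_I$,

$$\alpha\sum_{l\in I}Mh_l\ge\sum_{l\in I}f_l(\xi,h_l),\qquad\alpha\sum_{l\in I}Mh'_l\le\sum_{l\in I}f_l(\xi,h'_l).$$

Consequently

$$\alpha\sum_{l\in I}(Mh'_l-Mh_l)\le\sum_{l\in I}\omega(w_l)\quad\text{a.e. in }O_I.\tag{4.1}$$

*Step 3: the smallest positive gap.* Discard the null sets in (4.1), for all $I$. Also discard the null set where two graph functions agree but their first or second derivatives do not. Let $\xi$ be a remaining point at which $w_j(\xi)$ is the smallest positive gap, and put

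$$I_0=\{l:w_l(\xi)=0\},\qquad I_1=\{l:h_l(\xi)=h_j(\xi),\ h'_l(\xi)=h'_j(\xi)\}.$$

The set $I=I_0\cup I_1$ is free at $\xi$. Indeed, if $l\in I$ and $h_{l+1}=h_l$ at $\xi$, then $w_{l+1}\le w_l$ there. Either $w_{l+1}=0$ and $l+1\in I_0$, or $w_{l+1}=w_l=w_j$ and $l+1\in I_1$. The second rule follows in the same way, because $h'_{l-1}=h'_l$ implies $w_{l-1}\le w_l$.

In (4.1), the terms with $l\in I_0$ vanish and those with $l\in I_1$ are all equal. Hence $\alpha(Mh'_j-Mh_j)\le\omega(w_j)$ at $\xi$. Now $Mh=a(Dh):D^2h$, where the matrix $a(e)$ is Lipschitz in $e$ and has eigenvalues in $[2^{-3/2},1]$ for $|e|\le1$. Therefore

$$a(Dh'_j):D^2w_j\le C|D^2h_j|\,|Dw_j|+\omega(w_j)/\alpha\tag{4.2}$$

almost everywhere on the set where $w_j$ is the smallest positive gap.

*Step 4: induction.* Arrange the gaps pointwise as $w_{(1)}\le\dots\le w_{(|J|)}$. These functions are continuous and vanish at $0$. Suppose that the first $k-1$ of them vanish on $B$, which is no assumption for $k=1$. We check the hypotheses of Proposition A.1 for $w=w_{(k)}$.

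At a zero of $w$, at least $k$ gaps vanish. They are nonnegative $C^1$ functions, so their gradients vanish there too. As $w$ lies between zero and their maximum, it is differentiable there with zero gradient.

At a point where $w>0$, exactly $k-1$ gaps vanish. The others stay positive nearby, so by the induction hypothesis the same $k-1$ gaps vanish nearby. Near this point $w$ is therefore the minimum of the other gaps.

Finally, (4.2) holds a.e. on $\{w_j=w>0\}$. Proposition A.1 applies with $\beta=C\sum_j|D^2h_j|$ and modulus $\omega/\alpha$. Since $w(0)=0$, it gives $w\equiv0$. By induction, all gaps vanish on $B$. ∎

**4.2. Connectedness of Interfaces.** The next step makes this conclusion uniform in scale and deals with the singular points that can occur for $m\ge8$. It adapts a compactness argument of Bombieri and Giusti [5].

**Proposition 4.2.** *There is $\theta=\theta(m)\in(0,1)$ with the following property. If $F$ is a $\Lambda$-minimizer in $B_r(x)$ and $\Lambda r\le1$, then at most one connected component of $\operatorname{reg}F\cap B_r(x)$ meets $B_{\theta r}(x)$.*

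*Proof.* Suppose not. After rescaling we obtain $\theta_k\to0$ and $\theta_k$-minimizers $F_k$ in $B_{1/\theta_k}$ for which a component $N_k$ of $\operatorname{reg}F_k$ and the remainder $N'_k$ both meet $B_1$.

Cover a compact part of $\operatorname{sing}F_k$ by finitely many balls with $\sum r_j^{m-2}$ arbitrarily small. By (F1), this gives cutoff functions that vanish near that part, tend to one $\mathcal H^{m-1}$-a.e. on $\partial F_k$, and have gradients tending to zero in $L^1(\partial F_k)$. Insert them in Stokes' theorem and in the first variation formula. It follows that $N_k$ and $N'_k$, oriented as $\partial F_k$, are cycles in $B_{1/\theta_k}$ with generalized mean curvature at most $\theta_k$. By the monotonicity formula [20, §17], both have area at least $c_m>0$ in $B_2$.

Pass to a subsequence along which $F_k\to F$ as in (F3). We may assume that the two cycles converge to locally integral cycles $T,T'$ [20, §27], and that their area measures converge to $\nu,\nu'$. Then $T+T'$ is the oriented boundary of $F$, and

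$$\nu+\nu'=\|T+T'\|\le\|T\|+\|T'\|,\qquad\|T\|\le\nu,\qquad\|T'\|\le\nu'.$$

So equality holds throughout. Both $\nu$ and $\nu'$ have positive mass on $\overline{B_2}$, which contradicts (F5). ∎

**Proposition 4.3.** *Let $U$ be a patch and $S,S'\in\mathcal M$. For every $i$, one of $S_i\cap U$ and $S'_i\cap U$ contains the other.*

*Proof.* First let $U=B_{\theta r}(x)$ with $B_r(x)\subset\Omega$ and $r\le\alpha/L$. Write $F=S_i$ and $G=S_i'$.

Suppose that $S\subset S'$ in all layers, and that $\partial F$ and $\partial G$ share a point $z\in U$ that is regular for one, hence for both. The set $\operatorname{reg}F\cap\partial G$ is closed in $\operatorname{reg}F$, and open by Proposition 4.1. By Proposition 4.2 it contains $\operatorname{reg}F\cap U$. The same holds with $F$ and $G$ exchanged, so $F=G$ near every point of $U$ that is regular for either set. Hence $1_G-1_F$ is locally constant on $U\setminus(\operatorname{sing}F\cup\operatorname{sing}G)$. This set is connected, because the removed set is relatively closed and $\mathcal H^{m-1}$-null. The function vanishes near $z$, so $F=G$ in $U$.

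Now let $S,S'$ be arbitrary. If $\partial(F\cap G)$ meets $U$, it has a regular point there, and that point lies on $\partial F$ or $\partial G$. Apply the previous paragraph to $S\cap S'\subset S$ or to $S\cap S'\subset S'$. It shows that $F\cap G$ equals $F$ or $G$ in $U$, as required. The same argument works if $\partial(F\cup G)$ meets $U$.

Otherwise $1_{F\cap G}$ and $1_{F\cup G}$ are constant in $U$. If $P(F;U)+P(G;U)$ were positive, (3.2) would be strict on $U$. This would give $E(S\cap S')+E(S\cup S')<2E^*$, which is impossible. So $1_F$ and $1_G$ are constant in $U$, and the sets are again nested.

Finally let $\Omega$ be a box. Reflect it repeatedly in its faces to form a box $\Omega'$, made of $N$ copies, that contains $B_{\alpha/L}(x)$ for all $x\in\Omega$. The reflected data have the same $L$ and $\omega$. Every labeling of $\Omega'$ has energy at least $NE^*$. A reflected minimizer has no jump across the mirrors, so its energy is exactly $NE^*$. The claim follows from the case of a ball in $\Omega'$. ∎

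**4.3. Proof of Theorem 3.4.** Sufficiency is Proposition 3.2, and the necessity of (2.2) is Proposition 3.3. It remains to show, for $S\in\mathcal M$, a patch $U$ and a layer $i$, that $S_i$ agrees on $U$ with a level set of $\lambda_i^*$.

For $0<s\le1$, the set $\{\lambda_i^*\ge s\}$ is a layer of a minimizer. By Proposition 4.3 it is comparable with $S_i$ on $U$. Let $t$ be the infimum of those $s$ for which it is contained in $S_i$ on $U$, with $t=1$ if there is none. Then

$$\{\lambda^*_i>t\}\cap U\ \subset\ S_i\cap U\ \subset\ \{\lambda^*_i\ge t\}\cap U.$$

Split $U\cap\{\lambda_i^*=t\}$ into its part $A$ inside $S_i$ and its part $A'$ outside $S_i$. Suppose both have positive measure, and consider

$$\Phi(\lambda)=\frac1{|A|}\int_A\lambda_i-\frac1{|A'|}\int_{A'}\lambda_i.$$

By Proposition 4.3, the $i$-th layer of any minimizer either contains $A$ or misses $A'$. So $\Phi\ge0$ on $\mathcal M$, and by averaging on $\mathcal R$. But $\Phi(\lambda^*)=0$ and $\Phi(S)=1$, contrary to centrality. Thus $A$ or $A'$ is null, which settles the case $0<t<1$.

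If $t=0$, centrality applied to $\int_A\lambda_i$ gives $|A|=0$. If $t=1$, centrality applied to $\int_{A'}(1-\lambda_i)$ gives $|A'|=0$. In every case $S_i$ agrees on $U$ with a level set.

Divide the unit cube into at most $C_m(1+L/\alpha)^m$ cubes $Q$ of diameter less than $\theta\alpha/L$. Slight enlargements of them form a cover by patches, which gives the bound on $K$. By Proposition 4.3,

$$\sum_i|S_i\triangle S'_i|=\sum_{i,Q}\big|\,|S_i\cap Q|-|S'_i\cap Q|\,\big|\qquad(S,S'\in\mathcal M).$$

So $S\mapsto(|S_i\cap Q|)_{i,Q}$ is the required isometry. ∎

## 5. Sharpness of the Thresholding Theorem

Both parts of Theorem 3.5 are proved by calibration. Let $X$ be a continuous vector field on $[0,1]^m$ with $|X|\le1$, bounded divergence and zero normal component on the boundary. Set $\rho_k=-(k-1)\alpha\operatorname{div}X$. Then $f_i=-\alpha\operatorname{div}X$ and

$$E(S)=\alpha\sum_i\Big(P(S_i;\Omega)-\int_{S_i}\operatorname{div}X\Big)\ge0.$$

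A labeling is therefore optimal if each of its layers has a $C^1$ boundary in $\Omega$ with outer normal $X$.

**5.1. The Number of Thresholds.** Fix $\chi\in C_c^\infty((\frac12,3))$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. Place disjoint balls $B_{3R}(x_k)$, $1\le k\le N$, in $\Omega$, and put

$$X(x)=\sum_k\chi\Big(\frac{|x-x_k|}R\Big)\frac{x-x_k}{|x-x_k|}.$$

Then $|\operatorname{div}X|\le C/R$ with $C=C(m)$. Take $R=C\alpha/L$, so that $|f_i|\le L$. For $L/\alpha\ge C_m$ we can have $N\ge c_m(L/\alpha)^m$.

Choose $2R=s_0>s_1>\dots>s_{n-1}=R$. Every choice of radii $r_{ik}\in[s_i,s_{i-1}]$ gives a minimizer $S_i=\bigcup_kB_{r_{ik}}(x_k)$. So the $(n-1)N$ shells

$$\{s_i<|x-x_k|<s_{i-1}\}\times\{i\}\subset\widehat\Omega$$

can be included or omitted independently. No chain meets two of them in positive measure. This proves Theorem 3.5(a). ∎

**5.2. The Modulus of Continuity.** Assume that $\int_0^1ds/\sqrt{s\omega(s)}<\infty$. We construct optimal interfaces that can step up or down in every gap of a Cantor set of positive measure.

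*The profile.* Put $V(s)=\int_0^s\omega$. By concavity, $2V(s)\ge s\omega(s)$, the quotient $\omega(s)/s$ is nonincreasing, and $s\le C\omega(s)$ on bounded intervals. For $0<\tau\le1$, let $\phi_\tau$ be the $\tau$-periodic function equal to $y(\tau-y)/\tau$ on $[0,\tau]$, and set $v_\tau=\sqrt{2V(\phi_\tau)}$. This function vanishes exactly on $\tau\mathbb Z$. Since $\phi_\tau(y)\ge y/2$ on $[0,\tau/2]$,

$$\int_0^\tau\frac{dy}{v_\tau}\le4\int_0^{\tau/4}\frac{ds}{\sqrt{s\omega(s)}}\longrightarrow0\qquad(\tau\to0).\tag{5.1}$$

Both $v_\tau$ and $(v_\tau^2/2)'=\omega(\phi_\tau)\phi'_\tau$ are bounded and have modulus $C\omega$ on $[0,1]$, uniformly in $\tau$. For the first function, note that $\phi_\tau$ is $1$-Lipschitz and $(\sqrt{2V})'(s)\le\sqrt{\omega(s)/s}$. An increment over length $\delta$ is therefore at most $2\sqrt{\delta\omega(\delta)}\le C\omega(\delta)$. The second function vanishes on $\tau\mathbb Z$, and within one period its increments are at most $\omega(\delta)+2\delta\omega(\tau)/\tau\le3\omega(\delta)$.

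*The data.* Let $Z\subset[0,1]$ be closed and nowhere dense, of positive measure, with $0,1\in Z$. Denote its complementary intervals by $I_k$. Choose $g\in C^\infty(\mathbb R)$ with $g=g'=0$ on $Z$, such that on each $I_k$ it is odd about the midpoint and positive on the left half. A rapidly convergent sum of bump functions does this. By (5.1) there are $\tau_k$ with

$$\frac1{4\tau_k}\in\mathbb N,\qquad\int_0^{\tau_k}\frac{dy}{v_{\tau_k}}\le\frac12\int_{I_k}|g|.\tag{5.2}$$

Write $x=x_1$ and $y=x_m$. Put $b(x,y)=g(x)v_{\tau_k}(y)$ for $x\in I_k$, and $b=0$ for $x\in Z$. Take $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$, and define

$$X=\chi(y)\frac{-b\,e_1+e_m}{\sqrt{1+b^2}}.$$

Since $b$ is Lipschitz in $x$ and $b^2$ is $C^1$ in $y$,

$$\operatorname{div}X=\frac{\chi'}{\sqrt{1+b^2}}-\chi\,\frac{\partial_xb+\partial_y(b^2/2)}{(1+b^2)^{3/2}}.$$

The functions $b$, $\partial_xb$ and $\partial_y(b^2/2)$ are bounded and have modulus $C\omega$. For two points over the same $I_k$, this follows from the estimates on the profile. For any other two points, an element of $Z$ lies between their abscissae $x$ and $x'$, so both values are $O(|x-x'|)$. Hence the data have modulus $C\omega$.

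*The minimizers.* If $h:[0,1]\to[\frac14,\frac34]$ solves $h'=b(x,h)$, the labeling with all layers equal to $\{y<h(x)\}$ is optimal.

On any $I_l$ there is a solution that begins and ends at a prescribed height in $[\frac14,\frac34]$ and stays in this interval. To obtain it, solve on the left half, remain constant once a multiple of $\tau_l$ is reached, and reflect about the midpoint.

Fix $k$ and an interval $Y=(j\tau_k,(j+1)\tau_k)\subset(\frac14,\frac34)$. By (5.2) and separation of variables, there is a solution on $I_k$ that climbs from the bottom of $Y$ to its top on the left half and then stays there. Extend it by the bottom value on $Z$ to the left of $I_k$, by the top value on $Z$ to the right, and by returning solutions on all other intervals. The resulting function satisfies $h(x)=h(0)+\int_0^xb(s,h(s))\,ds$, so it is a $C^1$ solution. Starting from the mirror image on $I_k$ gives a second solution, with top and bottom exchanged.

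*No chain has positive measure over $Z$.* Let $A\subset Z\times(0,1)^{m-2}\times(\frac14,\frac34)$ have positive measure. For a set of heights $y$ of positive measure, the slice of $A$ at $y$ has positive measure. The $x$-marginal of such a slice has no atoms, and $Z$ is nowhere dense. So the slice has positive measure on both sides of some $I_k$.

There are only countably many pairs $(k,Y)$. For one of them, the parts $A^-$ and $A^+$ of $A\cap\{y\in Y\}$ to the left and right of $I_k$ both have positive measure. The climbing minimizer contains $A^+$ and misses $A^-$, and the descending one does the opposite. So $A\times\{1\}$ is not a chain. A countable family of chains thus covers only a null subset of $Z\times(0,1)^{m-2}\times(\frac14,\frac34)\times\{1\}$. This proves Theorem 3.5(b). ∎

## 6. Conclusions and Future Topics

For data satisfying (3.5), the thresholding theorem of [4] becomes a characterization of all global minimizers once the relaxed solution is central and the thresholds may vary between patches. On the unit cube there is a dichotomy for each modulus $\omega$. Either $C_m(n-1)(1+L/\alpha)^m$ thresholds suffice for all data with a multiple of $\omega$ as modulus, or countably many fail for some such data.

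Several questions remain open. The constant $\theta$ comes from compactness and is not explicit. Central solutions are generic, but we have not shown that a particular max-flow algorithm converges to one. The induction in Proposition 4.1 uses finitely many layers, so a continuous label range needs a different argument.

## Appendix A. Propagation of Positivity

The proof below combines Hopf's barrier with the contact set method of Aleksandrov, Bakelman and Pucci [8, Ch. 9]. For a single semilinear equation, see Vázquez [23] and the Harnack inequality of Julin [12].

We use two facts about a continuous map $H\in W^{1,p}(B;\mathbb R^d)$ with $p>d$. It is differentiable almost everywhere, and $|H(A)|\le\int_A|\det DH|$ for measurable $A$ [15].

**Proposition A.1.** *Let $B\subset\mathbb R^d$ be an open ball, $d\ge1$, and let $w\ge0$ be continuous on $B$. Let $w_1,\dots,w_N\in W^{2,p}(B)$ with $p>d$, and let $0\le\beta\in L^d(B)$. Let $a_j$ be measurable symmetric matrices with eigenvalues in $[a_0,1]$, $a_0>0$, and let $\omega$ be a modulus satisfying the integral condition in (3.5). Assume:*

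*(i) at each of its zeros, $w$ is differentiable with zero gradient;*

*(ii) if $w(\xi)>0$, then for some $j$ we have $w_j(\xi)=w(\xi)$ and $w_j\ge w$ near $\xi$;*

*(iii) $a_j:D^2w_j\le\beta|Dw_j|+\omega(w_j)$ a.e. on $\{w_j=w>0\}$, for every $j$.*

*Then either $w\equiv0$ or $w>0$ throughout $B$.*

*Proof.* Let $\psi(\zeta)=e^{-\kappa|\zeta|^2}-e^{-\kappa}$ with $\kappa>2d/a_0$. There is $\sigma\in(0,1)$ such that $\psi\ge3\sigma$ on $\overline{B_{3/4}}$ and

$$|D\psi|\ge\sigma,\qquad a:D^2\psi\ge\sigma\qquad\text{on }\{\tfrac12\le|\zeta|\le1\},$$

for every symmetric $a$ with eigenvalues in $[a_0,1]$.

*Step 1: a growth estimate.* We claim that there is $\delta=\delta(d,a_0,N)>0$ with the following property. If $\overline{B_R(y)}\subset B$, $\|\beta\|_{L^d(B_R(y))}\le\delta$, $\varepsilon>0$ and $R^2\omega(\varepsilon)\le\sigma\varepsilon$, then

$$w\ge\varepsilon\text{ on }\overline{B_{R/2}(y)}\quad\Longrightarrow\quad w\ge\sigma\varepsilon\text{ on }\overline{B_{3R/4}(y)}.\tag{A.1}$$

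Put $W(\zeta)=w(y+R\zeta)/\varepsilon$, define $W_j$ in the same way, and let $\tilde\beta(\zeta)=R\beta(y+R\zeta)$. Then $\|\tilde\beta\|_{L^d(B_1)}\le\delta$ and, with $a_j$ evaluated at $y+R\zeta$,

$$a_j:D^2W_j\le\tilde\beta|DW_j|+\sigma\quad\text{a.e. on }\{0<W_j=W\le1\}.\tag{A.2}$$

Suppose that $W(\zeta_0)<\sigma$ for some $|\zeta_0|\le3/4$. For a vector $e$ with $|e|<\sigma$, the function $W-\psi-e\cdot\zeta$ is below $-\sigma$ at $\zeta_0$, and above $-\sigma$ on $\overline{B_{1/2}}\cup\partial B_1$. Its minimum over $\overline{B_1}$ is thus attained at a point $\zeta_e$ of the open annulus, and $W(\zeta_e)<1$. Also $W(\zeta_e)>0$, since otherwise (i) would give $|D\psi(\zeta_e)|=|e|<\sigma$.

Put $G_j=W_j-\psi$. By (ii), some $G_j-e\cdot\zeta$ has a local minimum at $\zeta_e$, with $W_j=W$ there. Let $A_j$ be the set of points of the annulus at which $0<W_j=W\le1$ and $|DG_j|<\sigma$, and at which $D^2G_j\ge0$ if $DG_j$ is differentiable. We have shown that

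$$B_\sigma\subset\bigcup_jDG_j(A_j).$$

On $A_j$ we have $|DW_j|\le|D\psi|+\sigma\le C$. By (A.2), almost everywhere on $A_j$,

$$0\le a_0\operatorname{tr}D^2G_j\le a_j:D^2W_j-\sigma\le C\tilde\beta.$$

Hence $0\le\det D^2G_j\le C\tilde\beta^d$ there, and the area inequality gives $|B_\sigma|\le CN\delta^d$. This is false for small $\delta$, which proves (A.1).

*Step 2: iteration.* Suppose $w(y_0)>0$ and let $z\in B$. Choose $R_*,\varepsilon_0>0$ with $w\ge\varepsilon_0$ on $\overline{B_{R_*/2}(y_0)}$. Take $R_*$ so small that every closed ball of this radius centered on the segment $[y_0,z]$ lies in $B$, and $\beta$ has $L^d$ norm at most $\delta$ on it. Put

$$\varepsilon_k=\sigma^k\varepsilon_0,\qquad R_k=\min\Big\{R_*,\sqrt{\sigma\varepsilon_k/\omega(\varepsilon_k)}\Big\}.$$

Since $s/\omega(s)$ is nondecreasing, the radii $R_k$ are nonincreasing and

$$\int_{\varepsilon_{k+1}}^{\varepsilon_k}\frac{ds}{\sqrt{s\omega(s)}}\le\log(1/\sigma)\sqrt{\varepsilon_k/\omega(\varepsilon_k)}.$$

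The integral condition therefore gives $\sum R_k=\infty$.

Obtain $y_{k+1}$ by moving from $y_k$ toward $z$ by $R_k/4$, stopping at $z$. Then $\overline{B_{R_{k+1}/2}(y_{k+1})}\subset\overline{B_{3R_k/4}(y_k)}$. By (A.1) and induction, $w\ge\varepsilon_k$ on $\overline{B_{R_k/2}(y_k)}$ for all $k$. The point $z$ is reached after finitely many steps, so $w(z)>0$. ∎
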